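\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{constr}{Construction}

\title{Optimal schemes for variance-based sensitivity analysis of stochastic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inefficiency constant of a Monte Carlo scheme is the variance of its estimator multiplied by the number of model evaluations it uses. Badowski gave a scheme for all main and total sensitivity indices of the conditional expectation of a stochastic model with $N$ parameters. He proved that on every model its inefficiency constants are at most $2$ times those of his two schemes specialized to one kind of index. We replace the factor $2$ by $(3N+1)/(2N+2)$ and prove that this is optimal for every $N\geq 2$, among all unbiased estimators based on arbitrary, possibly random, non-adaptive designs. More generally, to be as accurate on every model as $m$ steps of the scheme for main indices and $t$ steps of the scheme for total indices, exactly
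\[
(2N+2)\max(m,t)+(N-1)\min(m,t)
\]
evaluations are necessary and sufficient. For deterministic models the corresponding number is $(N+1)\max(m,t)+(N-1)m$. Biased estimators save at most a fraction of these costs which vanishes as $\max(m,t)\to\infty$, uniformly in $N$. Unbiased adaptive methods still need at least $N\max(m,t)$ evaluations.
\end{abstract}

\tableofcontents

\chapter*{Introduction}
\addcontentsline{toc}{chapter}{Introduction}

The output of a stochastic simulation, such as the number of molecules in a chemical reaction network at a given time, depends on the parameters of the model and on the random numbers consumed by the simulator. When the parameters are uncertain, variance-based sensitivity indices tell how much each of them contributes to the uncertainty of the mean output. Main indices help to decide which parameters to measure, and total indices help to decide which can be fixed. One usually wants both kinds for all $N$ parameters, and nearly all the computing time is spent on evaluating the model.

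Badowski \cite{B1} compared unbiased schemes for this task by their inefficiency constants $d$, that is, by variance times the number of evaluations. His scheme EM estimates the main indices $V_k$, his scheme ET the total indices $T_k$, and his scheme E both. He proved \cite[Theorem 13 and Section 4.5]{B1} that for $N>2$, on every model,
\begin{equation}\label{old}
d_{V_k,EM}\leq d_{V_k,E}\leq 2d_{V_k,EM},\qquad
d_{T_k,ET}\leq d_{T_k,E}\leq 2d_{T_k,ET}.
\end{equation}
The factor $2$ is attained on additive models, so in the worst case E is no better than running EM and ET separately. For $N=3$ a modification lowers the factor to $3/2$ \cite[Appendix C]{B1}. The later scheme SVar \cite{B2} is more efficient on some models, but the factor guaranteed for it is $4$. These results compare particular schemes, and leave open what an arbitrary scheme can guarantee.

For deterministic models the standard designs use $N+2$ or $2N+2$ evaluations per step \cite{Saltelli}. The larger one supports the symmetric estimators recommended by Azzini et al.\ \cite{Azzini}. Owen \cite{Owen} made a systematic search among quadratic estimators built from two independent input vectors, Lo Piano et al.\ \cite{LoPiano} compared designs numerically, and Zhang and Chen \cite{Zhang} studied budget allocation in nested simulation. Asymptotic efficiency has been studied for pick-freeze samples \cite{Janon,Klein} and for a single independent sample \cite{Klein,Dette}. In these efficiency results the design is fixed and only the estimator is optimized. Rank estimators \cite{Gamboa} obtain all main indices from one sample, but they give no guarantee of type (\ref{old}), as we explain in Section \ref{secLower}. We are not aware of an earlier lower bound for guarantees of this type which covers all designs.

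We show that the best possible factor in the upper bounds of (\ref{old}) is
\[
c_N=\frac{3N+1}{2N+2}<\frac32,
\]
and we determine the whole trade-off between the factors for main and for total indices. The lower bound allows any finite set of evaluation points chosen before the outputs are seen, and any measurable estimator. We also find the least cost of matching scheme E itself on every model, and we solve the same problems for deterministic models. For adaptive designs we determine the least cost only up to a factor of at most $3+1/N$.

The schemes attaining the bounds are simple and are assembled from known parts. Changing one input at a time along a path is the winding stairs method of Jansen et al.\ \cite{JRD}, whose variances were studied by Hoyt and Owen \cite{Hoyt}. Closing such a path into a cycle is a classical device for one-at-a-time experiments \cite{Daniel}; see also the consecutive index estimators in \cite[Section 6.2]{Owen}. Most of the work is in the lower bound. We construct random models in which only certain configurations of design points carry substantial information, and we bound the number of these configurations by a spanning tree argument. The two steps are linked by the Cram\'er--Rao inequality, which we integrate to allow for bias, following an idea of Hodges and Lehmann \cite{HL}.

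Chapter \ref{chDef} defines the indices, the estimation methods and the known schemes. Chapter \ref{chOpt} gives the new schemes, states the lower bounds, and combines them in our main result, Theorem \ref{thMain}. The lower bounds are proved in the appendices. The proofs use only elementary probability and linear algebra.

\chapter{Sensitivity indices and their estimation}\label{chDef}

\section{Models and sensitivity indices}

Throughout, $N\geq2$ and $I_N=\{1,\ldots,N\}$. A \emph{stochastic model} consists of independent random variables $P_1,\ldots,P_N,R$ and a real function $f$ with $\E f(P,R)^4<\infty$. Here $P=(P_k)_{k\in I_N}$ are the parameters and $R$ is the noise. A \emph{deterministic model} has no argument $R$. A subscript $\sim k$ means that coordinate $k$ is omitted. The main and total sensitivity indices of $\tilde f(P)=\E(f(P,R)|P)$ are
\begin{equation}
V_k=\Var\big(\E(\tilde f(P)|P_k)\big),\qquad
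T_k=\E\big(\Var(\tilde f(P)|P_{\sim k})\big).
\end{equation}
The index $T_k$ is denoted $\widetilde V^{tot}_k$ in \cite{B1}. Our upper bounds hold for all models, while the lower bounds use only the following ones.

\begin{defin}
A step model is a model whose inputs are all uniform on $[0,1)$ and whose function is constant on each cell of the regular grid of side $1/K$, for some positive integer $K$.
\end{defin}

\section{Estimation methods and inefficiency constants}

\begin{defin}\label{defMethod}
A (non-adaptive) method draws a random element $\omega$, whose law does not depend on $f$, and evaluates $f$ at finitely many points determined by $\omega$. The set $A=A(\omega)$ of these points is its design. Its estimators are measurable functions of $\omega$ and of the values obtained. Its cost $M$ is the expected number of evaluations, which we assume to be finite.
\end{defin}

A method may use the distribution of the inputs and may choose the noise values, as in simulation with common random numbers. A \emph{scheme} in the sense of \cite{B1} is a special method. It draws a fixed number of independent copies of each input, evaluates $f$ at a fixed list of their combinations, and applies fixed functions to the outputs. Definition \ref{defMethod} also includes Latin hypercube, orthogonal array and quasi-Monte Carlo designs, as well as rank, kernel and metamodel estimators.

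The \emph{inefficiency constant} of an unbiased method $S$ of cost $M$ for an index $\theta$ is
\begin{equation}
d_{\theta,S}=M\Var(\wh\theta_S).
\end{equation}
It depends on the model. The cost $M$ counts the evaluations made for all the indices which $S$ estimates.

\section{Known schemes}\label{secKnown}

Let $(P',R')$ be an independent copy of $(P,R)$. For fixed $k$, put $Z=P_{\sim k}$ and $Z'=P'_{\sim k}$. Writing the $k$-th argument of $f$ first, let
\[
\Delta_k(z,r)=f(P_k,z,r)-f(P'_k,z,r).
\]
The estimators of \cite[Section 4.5]{B1} are
\begin{align}
\wh V_{k,EM}&=\tfrac12\Delta_k(Z,R)\Delta_k(Z',R'),\label{EM}\\
\wh T_{k,ET}&=\tfrac12\Delta_k(Z,R)\Delta_k(Z,R'),\label{ET}\\
\wh V_{k,E}&=\tfrac14\big(\Delta_k(Z,R)\Delta_k(Z',R')+\Delta_k(Z',R)\Delta_k(Z,R')\big),\label{EV}\\
\wh T_{k,E}&=\tfrac14\big(\Delta_k(Z,R)\Delta_k(Z,R')+\Delta_k(Z',R)\Delta_k(Z',R')\big).\label{ETot}
\end{align}
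Given $P_k,P_k'$, the two factors in (\ref{EM}) are independent with mean $v(P_k)-v(P'_k)$, where $v(P_k)=\E(\tilde f(P)|P_k)$. Hence (\ref{EM}) is unbiased. Conditioning also on $Z$ shows the same for (\ref{ET}). Estimators (\ref{EV}) and (\ref{ETot}) are averages of two variables distributed as (\ref{EM}) and (\ref{ET}), respectively. Thus they are unbiased and their variances are not larger. For all $k$ together, EM and ET each cost $2N+2$, and E costs $4N+4$ when $N>2$.

For deterministic models one drops $R$ and $R'$. Formulas (\ref{EV}) and (\ref{ETot}) then give scheme O of \cite{B1}, of cost $2N+2$ when $N>2$. Up to constant factors its estimators are the numerators of those in \cite{Azzini}. Formula (\ref{ET}) gives Jansen's estimator \cite{Jansen}, called scheme OT in \cite{B1}, of cost $N+1$.

Let $\sigma_k^2$ and $\tau_k^2$ be the variances of (\ref{EM}) and (\ref{ET}). For deterministic models these are the variances of $\wh V_{k,O}$ and $\wh T_{k,OT}$.

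\begin{defin}
Let $m_k,t_k\geq0$ be real numbers. A method has accuracy $(m_k,t_k)_{k\in I_N}$ on a class of models if, on every model in the class and for every $k$,
\begin{equation}
\E(\wh V_k-V_k)^2\leq\frac{\sigma_k^2}{m_k},\qquad
\E(\wh T_k-T_k)^2\leq\frac{\tau_k^2}{t_k}.
\end{equation}
If $m_k$ or $t_k$ is zero, the corresponding index need not be estimated. When $m_k=m$ and $t_k=t$ for all $k$, we speak of accuracy $(m,t)$.
\end{defin}

Thus accuracy $(m,t)$ is what one gets from $m$ independent steps of EM and $t$ independent steps of ET.

\chapter{Schemes of least cost}\label{chOpt}

\section{Constructions of schemes on a cycle}

For $0\leq j\leq N$ let
\[
Q_j=(P'_1,\ldots,P'_j,P_{j+1},\ldots,P_N),\qquad
Q'_j=(P_1,\ldots,P_j,P'_{j+1},\ldots,P'_N).
\]
Since $Q_0=Q'_N=P$ and $Q_N=Q'_0=P'$, the two paths form a cycle of $2N$ points. Put
\[
a_k(r)=f(Q_{k-1},r)-f(Q_k,r),\qquad b_k(r)=f(Q'_k,r)-f(Q'_{k-1},r).
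\]

\begin{constr}[Scheme H]
Evaluate $f$ on the whole cycle with noise $R'$, and on its half $Q_0,\ldots,Q_N$ with noise $R$. This costs $3N+1$ evaluations. Set
\begin{equation}
\wh V_{k,H}=\tfrac12a_k(R)b_k(R'),\qquad \wh T_{k,H}=\tfrac12a_k(R)a_k(R').
\end{equation}
\end{constr}

\begin{constr}[Schemes CE and CO]
Evaluate $f$ on the whole cycle with both noise values. This costs $4N$ evaluations. Set
\begin{equation}
\begin{split}
\wh V_{k,CE}&=\tfrac14\big(a_k(R)b_k(R')+b_k(R)a_k(R')\big),\\
\wh T_{k,CE}&=\tfrac14\big(a_k(R)a_k(R')+b_k(R)b_k(R')\big).
\end{split}
\end{equation}
For deterministic models the same formulas define scheme CO, of cost $2N$.
\end{constr}

\begin{theorem}\label{thUpper}
For every model and every $k$, the pair $(\wh V_{k,H},\wh T_{k,H})$ has the law of $(\wh V_{k,EM},\wh T_{k,ET})$. The corresponding pairs of CE and CO have the laws of those of E and O. In particular the three schemes are unbiased, and
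\begin{equation}\label{dH}
d_{V_k,H}=c_N\,d_{V_k,EM},\qquad d_{T_k,H}=c_N\,d_{T_k,ET}.
\end{equation}
For $N>2$ the inefficiency constants of CE and CO are $N/(N+1)$ times those of E and O.
\end{theorem}

\begin{proof}
Let $Z_k=(Q_k)_{\sim k}$ and $Z'_k=(Q'_k)_{\sim k}$. Then $a_k(r)=\Delta_k(Z_k,r)$ and $b_k(r)=\Delta_k(Z'_k,r)$. Exchanging $P_j$ with $P'_j$ for all $j<k$ preserves the law of $(P,P',R,R')$ and takes $(Z,Z')$ to $(Z_k,Z'_k)$. It therefore takes (\ref{EM})--(\ref{ETot}) to the new estimators. The relations between the constants follow by comparing the costs.
\end{proof}

Scheme H also provides the denominators of the normalized indices at no extra cost, since
\[
\tfrac12\big(f(P,R)-f(P',R)\big)\big(f(P,R')-f(P',R')\big)
\quad\text{and}\quad
\tfrac12\big(f(P,R)-f(P',R')\big)^2
\]
are unbiased for $\Var(\tilde f(P))$ and $\Var(f(P,R))$. Theorem \ref{thUpper} and its proof remain valid for vector outputs, such as histograms, with scalar products in place of products. Indices of pairs of parameters, which E also estimates, are not considered here.

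\section{Lower bounds on the cost}\label{secLower}

The next theorem allows a different accuracy for every index. It is proved in Appendix \ref{appInfo}.

\begin{theorem}\label{thLower}
Suppose that a method of cost $M$ is unbiased on step models and has accuracy $(m_k,t_k)_{k\in I_N}$ on them. Let $w_k=\max(m_k,t_k)$. Then for every $l\in I_N$,
\begin{align}
M&\geq4w_l+\sum_{k\neq l}(w_k+m_k+t_k)&&\text{in the stochastic case,}\label{lowS}\\
M&\geq2w_l+\sum_{k\neq l}(w_k+m_k)&&\text{in the deterministic case.}\label{lowD}
\end{align}
Without the assumption of unbiasedness, and for $M\geq N$, the same inequalities hold with $M+CN^{1/6}M^{5/6}$ on the left, where $C$ is an absolute constant.
\end{theorem}

The proof also explains why methods based on one independent sample are not competitors here. Their designs almost surely contain no two points which differ in one coordinate only. By Lemma \ref{lemInfo} with $\eta=1/2$, their accuracies on step models are then bounded by an absolute constant, whatever the sample size. This is compatible with good asymptotic behaviour on each fixed model, because accuracy, like (\ref{old}), is a guarantee for all models at once.

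\section{Optimal relations between inefficiency constants}

\begin{theorem}\label{thMain}
Let $N\geq2$. In the following statements all methods are non-adaptive.
\begin{enumerate}
\item Let $m,t\geq0$ be integers with $w=\max(m,t)\geq1$. The least cost of an unbiased method of accuracy $(m,t)$ on all models is
\begin{equation}\label{Mstar}
M^*=\begin{cases}
(2N+2)w+(N-1)\min(m,t)&\text{for stochastic models,}\\
(N+1)w+(N-1)m&\text{for deterministic models,}
\end{cases}
\end{equation}
and it is attained by a scheme. Every method of this accuracy, biased or not, costs at least $(1-C'w^{-1/6})M^*$, where $C'$ is an absolute constant.

\item Let $u,v\geq0$. If an unbiased method $S$ satisfies
\begin{equation}\label{uv}
u\,d_{V_k,S}\leq d_{V_k,EM},\qquad v\,d_{T_k,S}\leq d_{T_k,ET}
\end{equation}
for all $k$ and all stochastic models, then
\begin{equation}\label{region}
\max(u,v)+\frac{N-1}{2N+2}\min(u,v)\leq1.
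\end{equation}
Conversely, every pair $(u,v)$ satisfying (\ref{region}) and proportional to a pair of integers is achieved by a scheme. In particular, $c_N=(3N+1)/(2N+2)$ is the least $c$ for which some unbiased method satisfies
\[
d_{V_k,S}\leq c\,d_{V_k,EM},\qquad d_{T_k,S}\leq c\,d_{T_k,ET}
\]
for all $k$ and all stochastic models. It is attained by scheme H.

\item The least cost of an unbiased method whose variances for all $V_k$ and $T_k$ are at most those of E, on every stochastic model, is $4N$. For scheme O and deterministic models the least cost is $2N$. These costs are attained by CE and CO.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The lower bound for unbiased methods is Theorem \ref{thLower} with $m_k=m$ and $t_k=t$. In the stochastic case, take $\min(m,t)$ independent steps of H, and $|m-t|$ further independent steps of EM if $m>t$, or of ET if $t>m$. Average the estimators of each index. By Theorem \ref{thUpper} the accuracy is $(m,t)$, and the cost is
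\[
(3N+1)\min(m,t)+(2N+2)|m-t|=M^*.
\]
In the deterministic case take $m$ steps of CO and $w-m$ steps of OT. The accuracy is $(m,w)$ and the cost is $2Nm+(N+1)(w-m)=M^*$.

Now let a possibly biased method have cost $M$, and add $N$ unused evaluations to it. Either $M+N\geq M^*$, or Theorem \ref{thLower} gives $M^*\leq M+N+CN^{1/6}(M^*)^{5/6}$. Since $N/M^*\leq1/w$, the claim holds with $C'=C+1$.

2. If $S$ has cost $M$, then (\ref{uv}) says that its accuracy is $\big(\frac{uM}{2N+2},\frac{vM}{2N+2}\big)$. Here $M>0$, since an unbiased estimator must depend on $f$. Substituting in (\ref{lowS}) and dividing by $M$ gives (\ref{region}). The scheme of part 1 achieves $(u,v)=\frac{2N+2}{M^*}(m,t)$, for which (\ref{region}) is an equality, and hence also every smaller multiple of $(m,t)$. The last claim is the case $u=v=1/c$ together with (\ref{dH}).

3. The upper bounds are in Theorem \ref{thUpper}. A method at least as accurate as O has accuracy $(1,0)$, so it costs at least $2N$ by part 1. The lower bound $4N$ is Lemma \ref{lemE} in Appendix \ref{appInfo}.
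\end{proof}

Taking $v=0$ or $u=0$ in (\ref{region}) shows that neither EM nor ET can be improved by a factor less than $1$ simultaneously for all parameters and all models. This justifies their use as benchmarks. Inequality (\ref{lowS}) also shows that at cost $3N+1$ no single accuracy of H can be raised above $1$ without lowering another below $1$.

Scheme H has the best worst-case guarantee, but it is not better than E on every model. When $d_{V_k,E}$ is close to the lower end of the range in (\ref{old}), E is the more efficient of the two for $V_k$. For $N>2$, scheme CE improves on E whenever the variance is nonzero. For $N=3$ its gain equals the one obtained in \cite[Appendix C]{B1}.

\section{Adaptive methods}

An \emph{adaptive method} chooses each point, and decides when to stop, as a measurable function of $\omega$ and of the values obtained so far. Theorem \ref{thLower} does not apply to such methods. In Appendix \ref{appAdapt} we prove the following weaker bound.

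\begin{theorem}\label{thAdapt}
Suppose that on step models, stochastic or deterministic, an adaptive method is unbiased and has accuracy $(m_k,t_k)_{k\in I_N}$. If its expected number of evaluations is at most $M$ on each of these models, then
\[
M\geq\sum_{k=1}^N\max(m_k,t_k).
\]
\end{theorem}

So adaptation can reduce the costs (\ref{Mstar}) of unbiased methods by a factor of at most $3+1/N$. For total indices of deterministic models the factor is at most $1+1/N$. We do not know the exact least cost for adaptive methods.

\section{Simple birth model}

The simple birth model of \cite[Section 5.1]{B1} has $N=4$ parameters. Its output is the initial particle number $P_1$, uniform on $\{30,\ldots,90\}$, plus a number of births which does not depend on $P_1$. Thus $\Delta_1=P_1-P'_1$, and all the above estimators of $V_1=T_1=310$ equal $\frac12(P_1-P'_1)^2$. The fourth central moment of $P_1$ is $172918$, so their variance is $(172918+310^2)/2=134509$. This gives the following values, computed from the formula and rounded.

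\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Scheme & Evaluations per step & Variance for $10^6$ evaluations\\
\hline
E & 20 & 2.690\\
CE & 16 & 2.152\\
H & 13 & 1.749\\
\hline
\end{tabular}
\end{center}
The first row agrees with the value $2.6922\pm0.0061$ measured in \cite{B1}.

\appendix

\chapter{Counting the points of a design}\label{appCount}

In the appendices the noise is coordinate $0$. Points have coordinates indexed by $\{0\}\cup I_N$ in the stochastic case and by $I_N$ in the deterministic case. The letters $k$ and $l$ always range over $I_N$.

For a finite set $A$ of points, let $A^k$ consist of those $a\in A$ for which some other point of $A$ differs from $a$ only in coordinate $k$. Let $U$ and $J$ be disjoint sets of coordinates with $k\in U$. We define $n_k(U,J)$ as the number of vectors $u$ such that the set
\[
\{a\in A^k:\ a_U=u\}
\]
is nonempty and no coordinate $j\in J$ is constant on it. We write $n_k(U)=n_k(U,\emptyset)$. This is the number of different values of $a_U$ on $A^k$.

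\begin{lemma}\label{lemTree}
Let $S$ be a nonempty finite set of points, and let $e_k(S)$ be the number of different values of coordinate $k$ on $S^k$. Then
\[
|S|\geq1+\frac12\sum_ke_k(S).
\]
\end{lemma}

\begin{proof}
Join two points of $S$ when they differ in exactly one coordinate. Let $\Gamma$ be a connected component, and let $\nu_k$ be the number of values of coordinate $k$ on $\Gamma$. Grow a spanning tree of $\Gamma$ from one vertex. Each added vertex brings at most one new value, in one coordinate, so $\sum_k(\nu_k-1)\leq|\Gamma|-1$.

If $\nu_k=1$, then $e_k(\Gamma)=0$. Otherwise $e_k(\Gamma)\leq\nu_k\leq2(\nu_k-1)$. Hence $\sum_ke_k(\Gamma)\leq2(|\Gamma|-1)$. It remains to sum over the components and use $e_k(S)\leq\sum_\Gamma e_k(\Gamma)$.
\end{proof}

\begin{lemma}\label{lemCount}
Let $A$ be a finite set and $l\in I_N$. In the stochastic case,
\begin{align}
|A|&\geq2n_l(\{l\},\{0\})+\frac12\sum_{k\neq l}n_k(\{k,l,0\}),\label{c1}\\
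n_k(\{k,l,0\})&\geq n_k(\{k\},\{0\})+n_k(\{k\},\{l,0\})+n_k(\{k,l\},\{0\})\quad(k\neq l).\label{c2}
\end{align}
In the deterministic case,
\begin{align}
|A|&\geq n_l(\{l\})+\frac12\sum_{k\neq l}n_k(\{k,l\}),\label{c3}\\
n_k(\{k,l\})&\geq n_k(\{k\})+n_k(\{k\},\{l\})\quad(k\neq l).\label{c4}
\end{align}
\end{lemma}

\begin{proof}
Split $A$ into nonempty slices $S$ according to the value of $(a_l,a_0)$. For $k\neq l$, two points differing only in coordinate $k$ lie in the same slice. Therefore $S^k=S\cap A^k$ and $\sum_Se_k(S)=n_k(\{k,l,0\})$. Every value of $a_l$ counted by $n_l(\{l\},\{0\})$ occurs in at least two slices, so there are at least $2n_l(\{l\},\{0\})$ slices. Summing Lemma \ref{lemTree} over the slices gives (\ref{c1}). Slicing by $a_l$ alone gives (\ref{c3}) in the same way.

For (\ref{c2}), fix a value $x$ and let $G=\{(a_l,a_0):a\in A^k,\ a_k=x\}$. The value $x$ contributes $|G|$ to the left side. If fewer than two values of $a_0$ occur in $G$, it contributes nothing to the right side. Otherwise it contributes $1+b+j$. Here $b=1$ if at least two values of $a_l$ occur in $G$, and $b=0$ if not, while $j$ is the number of values of $a_l$ which occur with at least two values of $a_0$. We check that $|G|\geq1+b+j$:
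\begin{itemize}
\item if $j=0$, then $|G|\geq2\geq1+b$;
\item if $j=1$, then $G$ contains two pairs with the same $a_l$, and a third pair when $b=1$;
\item if $j\geq2$, then $|G|\geq2j\geq2+j$.
\end{itemize}
Summing over $x$ proves (\ref{c2}). Finally, a value counted by $n_k(\{k\})$ contributes at least $1$ to $n_k(\{k,l\})$, and at least $2$ if it is also counted by $n_k(\{k\},\{l\})$. This is (\ref{c4}).
\end{proof}

\chapter{An information bound and proofs of the lower bounds}\label{appInfo}

We now show that each count on the right sides of (\ref{c2}) and (\ref{c4}) limits the accuracy of a method. Fix $k\neq l$ and consider the following six cases.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|c|c|c|}
\hline
Case & Models & $\theta$ & $\Psi$ & $U$ & $J$ & $\kappa$\\
\hline
1 & stochastic & $V_k$ & $\wh V_{k,EM}$ & $\{k\}$ & $\{l,0\}$ & 2\\
2 & stochastic & $T_k$ & $\wh T_{k,ET}$ & $\{k\}$ & $\{0\}$ & 2\\
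3 & stochastic & $T_k$ & $\wh T_{k,ET}$ & $\{k,l\}$ & $\{0\}$ & 2\\
4 & stochastic & $T_k$ & $\wh T_{k,E}$ & $\{k,l\}$ & $\{0\}$ & 4\\
5 & deterministic & $V_k$ & $\wh V_{k,O}$ & $\{k\}$ & $\{l\}$ & 2\\
6 & deterministic & $T_k$ & $\wh T_{k,OT}$ & $\{k\}$ & $\emptyset$ & 2\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lemInfo}
In any of these cases, let $s>0$ and let $\wh\theta$ be an estimator of a method with design $A$, such that $\E(\wh\theta-\theta)^2\leq\Var(\Psi)/s$ on all step models. Put $\chi=0$ if $\wh\theta$ is unbiased on step models, and $\chi=1$ otherwise. Then for every $\eta\in(0,1/2]$,
\begin{equation}\label{info}
\kappa s\leq\E n_k(U,J)+C_0\big(\eta\,\E n_k(U)+\chi\eta^{-5}\big),
\end{equation}
where $C_0$ is an absolute constant. In particular $\kappa s\leq\E n_k(U,J)$ in the unbiased case.
\end{lemma}

The proof uses a random model with three ingredients. A rare signal $\alpha$ determines the index. More frequent disturbances $\beta_j$ imitate the signal wherever the design does not vary coordinate $j$. A large term $g$ hides the signal at all points outside $A^k$. The last two ingredients have almost no effect on the variance of $\Psi$.

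\begin{proof}
\emph{Step 1: a random step model.} Let $K,L\geq2$ be integers, and put $\delta=\eta^3$ and $\epsilon_0=\eta^4$. The cell of a point $a$ is $\bar a=(\lfloor Ka_i\rfloor)_i$. For $\epsilon\in[0,\epsilon_0]$, take the following mutually independent variables, independent of $\omega$. All their indices have coordinates in $\{0,\ldots,K-1\}$.
\begin{itemize}
\item For each value $u$ of $\bar a_U$, a Bernoulli variable $\alpha(u)$ with mean $\epsilon$.
\item For each $j\in J$, each $u$ and each value $b$ of $\bar a_j$, a Bernoulli variable $\beta_j(u,b)$ with mean $\delta$.
\item For each value $y$ of $\bar a_{\sim k}$, a variable $g(y)$ uniform on $\{0,\ldots,L-1\}$.
\end{itemize}
For a cell $c$ let $h(c)$ be the largest of $\alpha(c_U)$ and the $\beta_j(c_U,c_j)$, $j\in J$. Define
\[
f(a)=h(\bar a)+g(\bar a_{\sim k}).
\]
This random function has finitely many realizations, each a step model. We write $\E_\epsilon$ and $\|\cdot\|_\epsilon$ for the expectation and the $L^2$ norm over all sources of randomness. Put
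\[
\rho=1-(1-\delta)^{|J|}\leq2\delta,\qquad\theta_\epsilon=\epsilon(1-\epsilon)(1-\rho)^2.
\]

\emph{Step 2: the index and the variance of $\Psi$.} The estimator $\Psi$ is computed from two independent input vectors $X,X'$, which we take independent of $f$. The term $g$ cancels in $\Delta_k$, so $|\Psi|\leq1/2$ and $|\Psi-\theta_\epsilon|\leq1$. Let $D$ be the event that the cells of $X$ and $X'$ differ in every coordinate of $U\cup J$. Then $\PR(D^c)\leq3/K$.

Condition on values of $X,X'$ for which $D$ holds. In every case except Case 4,
\[
\Psi=\tfrac12(h_1-h'_1)(h_2-h'_2).
\]
Here $h_1,h_2$ are values of $h$ at cells which have the same $U$-part $u$ and differ in every coordinate of $J$. The values $h'_1,h'_2$ are of the same kind, with $U$-part $u'\neq u$. Given $\alpha(u)$ and $\alpha(u')$, the four values are independent (in Case 6 they are constant), and each of the two factors has mean $(1-\rho)(\alpha(u)-\alpha(u'))$. Hence $\Psi$ has conditional mean $\theta_\epsilon$ given $X,X'$. If $\alpha(u)=\alpha(u')=0$, each factor is nonzero with probability at most $2\rho$. So the conditional second moment of $\Psi$ given $X,X'$ is at most
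\[
\tfrac14(2\epsilon+4\rho^2)\leq\tfrac12(\epsilon+8\delta^2).
\]
In Case 4, $\Psi$ is the average of two such products. Their $U$-parts differ in coordinate $l$, so the products are independent and the bound on the variance is halved. In all cases, therefore,
\begin{equation}\label{varPsi}
\E_\epsilon\Var(\Psi|f)\leq\E_\epsilon(\Psi-\theta_\epsilon)^2\leq\frac{\epsilon+8\delta^2}{\kappa}+\frac3K.
\end{equation}

Let $\Psi^*$ be computed from the same $f$ and an independent pair of input vectors. Since $\theta(f)=\E(\Psi|f)$,
\begin{equation}\label{conc}
\E_\epsilon(\theta(f)-\theta_\epsilon)^2=\E_\epsilon\big((\Psi-\theta_\epsilon)(\Psi^*-\theta_\epsilon)\big)\leq\frac{10}K.
\end{equation}
Indeed, with probability at least $1-10/K$ both pairs satisfy $D$ and the cells of the four vectors have different $k$-th coordinates. Given such inputs, the two factors in (\ref{conc}) are independent and centred.

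The assumption on $\wh\theta$, together with (\ref{varPsi}) and (\ref{conc}), gives
\begin{equation}\label{risk}
\|\wh\theta-\theta_\epsilon\|_\epsilon\leq\frac{\sqrt\epsilon+3\delta}{\sqrt{\kappa s}}+r_K,
\qquad r_K=\sqrt{\frac3{sK}}+\sqrt{\frac{10}K}.
\end{equation}

\emph{Step 3: the information in the data.} Let $B=\{\bar a:a\in A\}$ be the set of cells visited by the design, and define $B^k$ as in Appendix \ref{appCount}. If $c\in B\setminus B^k$, then no other cell of $B$ uses the variable $g(c_{\sim k})$. For such $c$ put
\[
Y_c=\big(h(c)+g(c_{\sim k})\big)\bmod L,
\]
and call $c$ \emph{exposed} if $Y_c=0$. The value of $f$ on $c$ is $Lh(c)$ if $c$ is exposed, and $Y_c$ otherwise.

Let $\xi$ consist of $\omega$, the $Y_c$ for $c\in B\setminus B^k$, and the variables $g(y)$ used by the cells of $B^k$. Given $\omega,\alpha,\beta$, these $Y_c$ and $g(y)$ are independent and uniform. Hence $\xi$ is independent of $(\alpha,\beta)$, and the expected number of exposed cells is at most $M/L$, where $M$ is the cost. Let $S$ be the union of $B^k$ and the exposed cells. The set $S$ is determined by $\xi$, and $\wh\theta$ is measurable with respect to
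\[
\F=\sigma\big(\xi,\ (h(c))_{c\in S}\big).
\]

Let $0<\epsilon\leq\epsilon_0$. For each $u$ put $S_u=\{c\in S:c_U=u\}$ and
\[
q_u=\PR\big(h\equiv1\text{ on }S_u\ \big|\ \xi,\ \alpha(u)=0\big),\qquad p_u=\epsilon+(1-\epsilon)q_u.
\]
For empty $S_u$ we have $q_u=1$. Given $\xi$, the pairs $(\alpha(u),h|_{S_u})$ are independent for different $u$. Since $\alpha(u)=1$ forces $h\equiv1$ on $S_u$, Bayes' formula gives
\[
\E_\epsilon(\alpha(u)|\F)=\frac{\epsilon}{p_u}\mathbf 1\{h\equiv1\text{ on }S_u\}.
\]
Given $\xi$, these variables are independent, with means $\epsilon$ and variances $\epsilon^2(1-p_u)/p_u$. For the score
\[
\Lambda=\sum_u\frac{\alpha(u)-\epsilon}{\epsilon(1-\epsilon)}
\]
we obtain
\[
\E_\epsilon\big((\E_\epsilon(\Lambda|\F))^2\,\big|\,\xi\big)=\frac1{1-\epsilon}\sum_u\frac{1-q_u}{p_u}.
\]
Each summand is at most $1/\epsilon$, and it vanishes if $S_u$ is empty. If some coordinate $j\in J$ has a constant value $b$ on $S_u$, then $\beta_j(u,b)=1$ forces $h\equiv1$ on $S_u$. In that event $p_u\geq q_u\geq\delta$, and the summand is at most $1/\delta\leq\eta/\epsilon$. We use the bound $1/\epsilon$ for every $u$ such that $S_u$ contains an exposed cell. For the other $u$ we have $S_u=\{c\in B^k:c_U=u\}$. It follows that
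\begin{equation}\label{fisher}
\|\E_\epsilon(\Lambda|\F)\|_\epsilon^2\leq\frac{\nu_{K,L}}{(1-\epsilon_0)\epsilon},
\qquad\nu_{K,L}=\E n_k^B(U,J)+\eta\,\E n_k^B(U)+\frac ML,
\end{equation}
where $n_k^B$ denotes the counts for $B$ in place of $A$.

For each $\omega$ and all large $K$, different values of any coordinate on $A$ fall into different grid intervals, and then the counts for $B$ and $A$ coincide. All counts are at most $|A|$. By dominated convergence, as $K,L\to\infty$,
\[
\nu_{K,L}\longrightarrow\nu=\E n_k(U,J)+\eta\,\E n_k(U).
\]

\emph{Step 4: integration over $\epsilon$.} The function $\mu(\epsilon)=\E_\epsilon\wh\theta$ is a finite sum over the realizations of $(\alpha,\beta,g)$, and so it is a polynomial in $\epsilon$. Differentiating this sum and using $\E_\epsilon\Lambda=0$, we get
\[
\mu'(\epsilon)=\E_\epsilon(\wh\theta\Lambda)=\E_\epsilon\big((\wh\theta-\theta_\epsilon)\,\E_\epsilon(\Lambda|\F)\big).
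\]
Apply the Schwarz inequality with (\ref{risk}) and (\ref{fisher}), and integrate over $(0,\epsilon_0)$. Since $\epsilon_0+6\delta\sqrt{\epsilon_0}=\eta^4(1+6\eta)$, this gives
\begin{equation}\label{up}
\mu(\epsilon_0)-\mu(0)\leq\sqrt{\frac{\nu_{K,L}}{1-\eta^4}}\left(\frac{\eta^4(1+6\eta)}{\sqrt{\kappa s}}+2\eta^2r_K\right).
\end{equation}
On the other hand, $|\mu(\epsilon)-\theta_\epsilon|$ is at most the right side of (\ref{risk}). In the unbiased case $\mu(\epsilon)=\E_\epsilon\theta(f)$, and the same difference is at most $r_K$ by (\ref{conc}). Using this at $0$ and at $\epsilon_0$, we find
\begin{equation}\label{down}
\mu(\epsilon_0)-\mu(0)\geq\eta^4(1-\eta^4)(1-2\eta^3)^2-\chi\frac{\eta^2(1+6\eta)}{\sqrt{\kappa s}}-2r_K.
\end{equation}
Compare the right sides of (\ref{up}) and (\ref{down}) and let $K,L\to\infty$. The result is
\[
\sqrt{\kappa s}\leq\gamma(\eta)\big(\sqrt\nu+\chi\eta^{-2}\big),\qquad
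\gamma(\eta)=\frac{1+6\eta}{(1-\eta^4)^{3/2}(1-2\eta^3)^2}.
\]
By the inequality $(x+y)^2\leq(1+\eta)(x^2+y^2/\eta)$,
\[
\kappa s\leq(1+\eta)\gamma(\eta)^2\big(\nu+\chi\eta^{-5}\big).
\]
On $(0,1/2]$ we have $(1+\eta)\gamma(\eta)^2\leq1+C_1\eta$ for an absolute constant $C_1$. Since $\nu\leq2\E n_k(U)$, inequality (\ref{info}) follows. For the last claim let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLower}]
Consider first an unbiased method for stochastic models. Cases 1, 2 and 3 of Lemma \ref{lemInfo} give, for all $k\neq l$,
\[
\E n_k(\{k\},\{l,0\})\geq2m_k,\qquad
\E n_k(\{k\},\{0\})\geq2t_k,\qquad
\E n_k(\{k,l\},\{0\})\geq2t_k.
\]
These bounds are trivial when the accuracy is zero. As $n_k(\{k\},\{0\})\geq n_k(\{k\},\{l,0\})$ and $N\geq2$, we also have $\E n_k(\{k\},\{0\})\geq2w_k$ for every $k\in I_N$. Taking expectations in (\ref{c1}) and (\ref{c2}), and using $M\geq\E|A|$, we obtain (\ref{lowS}).

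For deterministic models, Cases 5 and 6 give in the same way
\[
\E n_k(\{k\},\{l\})\geq2m_k,\qquad\E n_k(\{k\})\geq2w_k.
\]
With (\ref{c3}) and (\ref{c4}) this proves (\ref{lowD}).

For a biased method we keep the error terms of (\ref{info}). In the stochastic case $n_l(\{l\})\leq|A|$. For $k\neq l$, each count $n_k(U)$ which occurs is at most $n_k(\{k,l,0\})$, and the sum of the latter counts is at most $2|A|$ by (\ref{c1}). The total error is therefore at most
\[
2C_0(\eta M+\eta^{-5})+\tfrac32C_0\big(2\eta M+(N-1)\eta^{-5}\big)\leq C_0\big(5\eta M+2N\eta^{-5}\big).
\]
The same bound holds in the deterministic case, by (\ref{c3}). The choice $\eta=\frac12(N/M)^{1/6}$ completes the proof.
\end{proof}

\begin{lemma}\label{lemE}
An unbiased method whose variances for all $V_k$ and $T_k$ are at most those of E, on all stochastic step models, has cost $M\geq4N$.
\end{lemma}

\begin{proof}
By Section \ref{secKnown} the method has accuracy $(1,1)$. By Cases 2 and 1 of Lemma \ref{lemInfo}, the counts $n_k(\{k\},\{0\})$ and $n_k(\{k\},\{l,0\})$ have expectations at least $2$ for all $k\neq l$. Case 4 with $s=1$ gives $\E n_k(\{k,l\},\{0\})\geq4$. Now (\ref{c1}) and (\ref{c2}) yield
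\[
M\geq4+\tfrac12(N-1)(2+2+4)=4N.\qedhere
\]
\end{proof}

\chapter{Proof of the bound for adaptive methods}\label{appAdapt}

\begin{proof}[Proof of Theorem \ref{thAdapt}]
Let $K\geq2$ and $\lambda>1$. Let $G=(G_1,\ldots,G_N)$ be a standard Gaussian vector in $(\R^K)^N$, independent of $\omega$, with each block indexed by $0,\ldots,K-1$. Consider the random step model
\[
f(a)=\sum_{k=1}^N\lambda^kG_{k,\lfloor Ka_k\rfloor}.
\]
It is additive and does not depend on the noise. Hence $V_k=T_k=\lambda^{2k}\theta_k$, where $\theta_k$ is the empirical variance of the $K$ coordinates of $G_k$, with divisor $K$. Estimators (\ref{EM}) and (\ref{ET}) both equal $\lambda^{2k}\Psi_k$, where
\[
\Psi_k=\tfrac12\big(G_{k,\lfloor KP_k\rfloor}-G_{k,\lfloor KP'_k\rfloor}\big)^2.
\]
Given $P_k$ and $P'_k$, the variable $\Psi_k$ either has the law $\chi^2_1$ or vanishes, so $\E(\Psi_k-1)^2\leq2$. Since $K\theta_k\sim\chi^2_{K-1}$, we also have $\E(\theta_k-1)^2\leq2/K$.

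Suppose that $w_k=\max(m_k,t_k)>0$. Let $\wh\theta_k=\lambda^{-2k}\wh V_k$ if $m_k\geq t_k$, and $\wh\theta_k=\lambda^{-2k}\wh T_k$ otherwise. Then $\E(\wh\theta_k|G)=\theta_k$ and
\[
\E(\wh\theta_k-1)^2\leq\frac2{w_k}+\frac2K.
\]
Put $\Lambda_k=|G_k|^2-K$. The variable $|G_k|^2$ is the sum of $K\theta_k$ and an independent $\chi^2_1$ variable. Therefore
\[
\E\big((\wh\theta_k-1)\Lambda_k\big)=\E(\theta_k\Lambda_k)=2(1-1/K).
\]
Let $\F$ be generated by $\omega$ and all the observed values, and let $\iota_k=\Var(\E(\Lambda_k|\F))$. As $\wh\theta_k$ is $\F$-measurable, the Schwarz inequality gives
\begin{equation}\label{iotaLow}
\iota_k\geq\frac{2(1-1/K)^2}{1/w_k+1/K}.
\end{equation}

We next bound $\sum_k\iota_k$ from above. Let $D_\lambda$ multiply block $k$ by $\lambda^k$. An evaluation reveals $\langle D_\lambda v,G\rangle$, where $v$ is a vector of zeros and ones determined by $\omega$ and the earlier observations. Let $W$ be the span of the vectors $v$ used, and let $\Pi$ be the orthogonal projection onto $D_\lambda W$. Then $\E\tr\Pi\leq M$.

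Given $\F$, the vector $G$ is Gaussian with mean $\Pi G$ and covariance $\mathrm{Id}-\Pi$. For the first $n$ evaluations this follows by induction, because each of them conditions a Gaussian vector on a linear form which has already been chosen. It extends to the stopping time, because stopping after $n$ evaluations is decided from $\omega$ and their results.

If $Y$ is Gaussian with mean $y$ and covariance $\Sigma$, then $\Var(|Y|^2)=2\tr(\Sigma^2)+4y^{T}\Sigma y\geq2\tr(\Sigma^2)$. Writing $\Pi_k$ for the $k$-th diagonal block of $\Pi$, we get
\begin{equation}\label{iotaUp}
\begin{split}
\iota_k&=2K-\E\Var(\Lambda_k|\F)\leq2K-2\E\tr\big((\mathrm{Id}-\Pi_k)^2\big)\\
&=2\E\tr\Pi_k+2\E\tr(\Pi_k-\Pi_k^2).
\end{split}
\end{equation}

The last term tends to zero as $\lambda\to\infty$. To see this, fix one possible value of $W$, and choose a basis of it whose vectors have their last nonzero coordinates in different positions. If the last nonzero block of a basis vector $v$ is block $k$, then $\lambda^{-k}D_\lambda v$ converges to the vector obtained from $v$ by setting all other blocks to zero. These limits are linearly independent, so $\Pi$ converges to the orthogonal projection onto their span. That projection is block diagonal, and hence $\Pi_k-\Pi_k^2\to0$. For fixed $K$ there are only finitely many possible subspaces $W$, so the convergence is uniform.

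Summing (\ref{iotaUp}) gives $\limsup_{\lambda\to\infty}\sum_k\iota_k\leq2M$. By (\ref{iotaLow}),
\[
\sum_{k:\,w_k>0}\frac{(1-1/K)^2}{1/w_k+1/K}\leq M.
\]
Letting $K\to\infty$ proves the theorem.
\end{proof}

\end{document}
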